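# Learning Causal Structures with an Optimal Number of Regression Invariance Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear structural equation model observed in several environments, which share their coefficients and differ in the noise variances of an unknown set of variables. Ghassami, Salehkaleybar, Kiyavash and Zhang showed that an exponential search is complete in this setting: from the essential graph and the list of invariant regressions, it orients every edge that can be oriented. We give a complete algorithm that runs in polynomial time. On every essential graph, its number of invariance tests is optimal up to an absolute constant, even among randomized algorithms. The optimal number is $\Theta(W+\log N)$, where $N$ counts the possible outputs and $W$ is a graph parameter bounded by the number of undirected edges. We also show that the essential graph need not be learned first. Whenever independence and invariance tests identify the DAG, polynomially many of them suffice, with no bound on the degrees.

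## 1 Introduction

Conditional independence tests determine a causal directed acyclic graph (DAG) only up to Markov equivalence [18, 23]. Data from several environments can resolve further directions. If the mechanisms are linear and only the noise variances change, then the regression of a variable on its causes has the same coefficients everywhere, while many other regressions do not.

Ghassami et al. [8] built a learning framework on this observation. They call an algorithm *complete* if it recovers all orientations determined by the essential graph and the invariant regressions. Their main result is that a complete algorithm exists. This baseline algorithm tests every regression and enumerates DAGs. Their faster algorithm, LRE, is exponential in the maximum degree and is not claimed to be complete. We ask how many tests completeness requires.

Two examples show that the answer depends on the graph. Suppose that all $p$ noise variances change. If the essential graph is an undirected path, regressing a vertex on a neighbor reveals the side on which the source lies, so binary search needs $O(\log p)$ tests. If the graph is complete, a regression is invariant exactly when its regressors form an initial segment of the causal order. Such tests are weaker than comparisons. We will see that $\binom p2$ of them are needed, although the order can be described with $O(p\log p)$ bits.

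**Related Work.** Invariant prediction [14] searches for the causes of one target. Other methods use changing coefficients [7], or identify the whole graph when the noise changes are sufficiently diverse [12, 16]. Here the set of changed variables is arbitrary.

The equivalence class that arises below is the transition equivalence class of Tian and Pearl [21]. Gamella et al. [6] related it to distributional equivalence in the present model. They prove consistency of a score, which they optimize greedily. For general interventions with unknown targets, Squires et al. [19] search over permutations. Varıcı et al. [22] refine a given essential graph by estimating differences of precision matrices, exponentially many in the worst case. We know of no earlier matching bounds for regression invariance tests.

For the essential graph itself, Franquesa Monés, Zhang and Uhler [5], building on [17], use $p^{O(\omega)}$ independence tests, where $\omega$ is the size of its largest undirected clique. They also show that $2^{\Omega(\omega)}$ tests are necessary. Section 5 extends their method.

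Several of our tools come from elsewhere. Choo and Shiragur [4] describe DAGs without v-structures by a rooted tree, and show that the interventions orienting an edge form an interval of that tree. Our layerings resemble the clique-block orderings of Porwal et al. [15], and our peeling step is a form of the moplex elimination of Berry and Bordat [2]. Our searches use the central element theorem of Linial and Saks [11].

**Contribution.** We present the *Layered Regression Search* (LRS) algorithm and a matching lower bound for each essential graph. In the table, $\Delta$ is the maximum degree, $W$ and $N$ are defined in Section 2, and the counts are for two environments. Logarithms are to base 2.

| | Invariance tests | Guarantee |
|---|---|---|
| Baseline [8] | $p(2^{p-1}-1)$ | complete, enumerates DAGs |
| LRE [8] | $p\Delta(2^\Delta-1)$ | completeness not claimed |
| LRS (Theorem 2) | $W+\min\{2p,\,16\log N\}\le p(\Delta+4)/2$ | complete, polynomial time |
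| Lower bound (Theorem 1) | $\max\{W,\,\log N\}$ | every deterministic complete algorithm |

When the essential graph is unknown, Theorem 3 achieves completeness with $O(p^{s+4})$ tests. Here $s\le\omega$ is the size of the largest clique left undirected in the final output.

## 2 Regression-Based Structure Learning

Let $G$ be a DAG on a set $V$ of $p$ vertices. We write $\mathrm{Pa}(v)$ for the parents of $v$, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. The ancestors $\mathrm{An}(v)$ and descendants $\mathrm{De}(v)$ include $v$. A set is *ancestral* if it contains the parents of its members, and *terminal* if it contains their children.

The data follow a linear structural equation model (SEM) $X=BX+\varepsilon$, where $B_{vu}=0$ unless $u\in\mathrm{Pa}(v)$. The noises are independent and centered, with variances $\lambda_v>0$. If $\Sigma$ is the covariance of $X$, the coefficient vector for regressing $X_y$ on $X_S$ is
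$$\beta_S(y)=\Sigma_{SS}^{-1}\Sigma_{Sy}.$$
The true DAG $G^*$ and the matrix $B$ are shared by $m$ environments. The unknown set $I$ consists of the vertices whose noise variance is not the same in all of them.

**Definition 1.** The *regression invariance set* $R(G,I)$ consists of the pairs $(y,S)$, with $y\notin S$, for which the rational function $\beta_S(y)$ of $(B,\lambda)$ does not depend on any $\lambda_k$ with $k\in I$. A *test* asks whether a pair belongs to $R=R(G^*,I)$. If it does, the test *passes*.

This is the set computed by the Jacobian check in [8]. As in that paper, accidental invariances are excluded.

**Assumption 1.** The vector $\beta_S(y)$ is the same in all environments only if $(y,S)\in R$.

For each pattern of changes, the assumption fails only on a null set of parameters, because a nonzero rational function is nonzero almost everywhere. A test amounts to $m-1$ comparisons with the first environment.

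Let $E$ be the essential graph of $G^*$, and let $[E]$ be its Markov equivalence class. Since $E$ is part of the input, the competing DAGs are the members of $[E]$.

**Definition 2** (after [8]). A DAG $G\in[E]$ is *valid* if $R(G,I)=R$. The mixed graph $M(G^*,I)$ directs the edges on which all valid DAGs agree and leaves the others undirected. An algorithm that receives $E$ and performs tests is *complete* if it returns $M(G^*,I)$ for all $G^*\in[E]$ and $I\subseteq V$.

Let $G^k$ be $G$ with a new vertex $k^\circ$ and the edge $k^\circ\to k$.

**Lemma 1.** *We have $(y,S)\in R(G,I)$ if and only if, for every $k\in I\cap\mathrm{An}(S)$, the set $S$ d-separates $k^\circ$ from $y$ in $G^k$.*

**Lemma 2.** *A DAG in $[E]$ is valid if and only if it agrees with $G^*$ on every edge that has an endpoint in $I$.*

The proofs are in Appendix B. We now define the two parameters in our bounds.

**Definition 3.** A *layering* of a DAG is a partition of $V$ into cliques, called *layers*, such that all vertices of a layer $L$ have the same set $P_L$ of parents outside $L$. Put
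$$W(E)=\max\sum_L\binom{|L|}{2},\qquad N(E)=\bigl|\{M(G,I):G\in[E],\ I\subseteq V\}\bigr|,$$
where the maximum is over all layerings of all members of $[E]$.

Consecutive vertices $u\to v$ of a layer satisfy $\mathrm{Pa}(v)=\mathrm{Fa}(u)$. Reversing such an edge preserves Markov equivalence [3], and it preserves the layering. Hence the layers can be reordered internally, independently of one another, without leaving $[E]$. In particular, layers are undirected cliques of $E$. So $W(E)$ is at most the number of undirected edges, and at most $p(\omega-1)/2$.

**Example 1.** If $E$ is complete, then $V$ is a layer and $W(E)=\binom p2$.

**Example 2.** If $E$ is an undirected tree with $p\ge2$, only the layer of the source can have two vertices, so $W(E)=1$. An output is a nonempty undirected subtree with all other edges pointing away from it. Thus $N(E)$ is the number of subtrees: $p(p+1)/2$ for a path and $2^{p-1}+p-1$ for a star.

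## 3 Limits of Complete Algorithms

The bounds in this section concern the tests of Definition 1, which are the input on which [8] defines completeness. They do not restrict methods that use the numerical values of the covariances.

A single regression can involve many layers. The next lemma limits what it can reveal. Fix a layering of a member of $[E]$. For a choice $\pi=(\pi_L)$ of orders within the layers, let $G_\pi$ be the resulting DAG.

**Lemma 3.** *For each $(y,S)$, either $(y,S)\notin R(G_\pi,V)$ for all $\pi$, or there is a family $\mathcal L$ of layers, independent of $\pi$, such that*
$$(y,S)\in R(G_\pi,V)\iff S\cap L\text{ is a prefix of }\pi_L\text{ for every }L\in\mathcal L.$$

**Theorem 1.** *Let $E$ be any essential graph.*

(a) *Every deterministic complete algorithm makes at least $\max\{W(E),\log N(E)\}$ tests for some $G^*\in[E]$ and $I$.*

(b) *If a randomized algorithm makes at most $q$ tests and is correct with probability at least $2/3$ for all $G^*\in[E]$ and $I$, then $q\ge\max\{W(E)/60,\ \tfrac12\log N(E)\}$.*

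(c) *A deterministic complete algorithm that chooses all its tests in advance needs at least $2^{\omega-1}-1$ tests.*

Both proofs are in Appendix C. The baseline of [8] chooses its regressions in advance. By (c), no pruning of that list can make it polynomial on all graphs.

## 4 LRS Algorithm

The *chain components* of $E$ are the connected components of its undirected part. The vertices of a component $C$ share a set $P_C$ of parents in $E$. An orientation is *moral* if it is acyclic and has no v-structure. The members of $[E]$ arise by choosing a moral orientation of each component independently [1, 9].

**Lemma 4.** *For $G\in[E]$, $y\in C$ and $S\subseteq C\setminus\{y\}$, we have $(y,S\cup P_C)\in R(G,I)$ if and only if $(y,S)\in R(G[C],I\cap C)$.*

The proof is in Appendix B. By Lemmas 2 and 4, we may process each component separately, adding $P_C$ to every set of regressors. Until the analysis at the end of this section, the essential graph is therefore a connected chordal graph $H$ on $V$.

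Let $G$ be a moral orientation of $H$. It has a unique source $r$. Every other vertex $v$ has a last parent $t(v)$, and the edges $t(v)\to v$ form a tree with the same ancestor relation as $G$ ([4]; see Lemma 10). We write $[u,v]$ for the tree path from an ancestor $u$ to $v$, with a round bracket for an omitted endpoint.

For $v\ne r$, let $w(v)$ be the nearest proper ancestor of $v$ with $\mathrm{Pa}(w(v))\subseteq\mathrm{Pa}(v)$. It exists because $\mathrm{Pa}(r)=\emptyset$.

**Definition 4.** A set $F\subseteq V\setminus\{r\}$ is *closed* for $G$ if $v\in F$ implies $(w(v),v]\subseteq F$. The *blocks* of any $F\subseteq V\setminus\{r\}$ are the components of the forest on $V$ with edges $\{t(v),v\}$, $v\in F$. The *top* of a block is its vertex nearest to $r$.

LRS starts from an arbitrary moral orientation $G_0$, to which the subscript $0$ refers. Stage 1 locates the blocks in which $G_0$ must be corrected. Stage 2 divides these blocks into layers, and Stage 3 sorts the layers. This yields a valid DAG. Stage 4 finds its reversible edges.

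> **Algorithm 1: LRS on one chain component**
>
> **Input:** $H$ and access to tests.
>
> **Stage 1.** Choose a moral orientation $G_0$. Use *Search* on $G_0$ to find $F_0=\{v:(v,\mathrm{Pa}_0(v))\notin R\}$.
>
> **Stage 2.** Apply *Peel* to each block of $F_0$, obtaining layers $L$ and sets $P_L$.
>
> **Stage 3.** For each layer $L$, set $L'=L$ and repeat until $L'$ is empty:
> - Test $(y,P_L\cup(L'\setminus\{y\}))$ for $y\in L'$ in turn, until one passes. If only one candidate is left, take it without a test.
> - Set $\mathrm{Pa}(y)=P_L\cup(L'\setminus\{y\})$ and delete $y$ from $L'$.
>
> **Stage 4.** Let $G$ be the resulting DAG. Use *Search* on $G$ to find $F_1=\{v\ne r:(w(v),\mathrm{Pa}(w(v))\cup\{v\})\in R\}$.
>
> **Output:** $G$, with all edges inside blocks of $F_1$ made undirected.

**Function *Peel*.** Given a block $K$ with top $a$, set $A=K$. While $A$ is not a clique, find $v\in K\setminus\{a\}$ and a set $L$ such that:

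- $S=\mathrm{Pa}_0(v)\cap K$ is contained in $A$;
- $L$ is a component of $H[A]-S$ disjoint from $\mathrm{De}_0(v)$;
- $L\cup S$ is a clique.

Output $L$ with $P_L=S\cup\mathrm{Pa}_0(a)$, and delete $L$ from $A$. When $A$ is a clique, output it with $P_A=\mathrm{Pa}_0(a)$. This function performs no tests.

**Function *Search*.** This function identifies an unknown closed set. While more than one closed set agrees with the answers so far, it queries a vertex whose membership splits these candidates most evenly. In Stages 1 and 4, each query is one test.

The following lemmas justify the four stages and bound the cost of the searches.

**Lemma 5.** *The set $F_0$ is closed for $G_0$. There is a valid DAG in which $\mathrm{De}_0(v)$ is terminal exactly when $v\notin F_0$.*

**Lemma 6.** *Peel always finds a suitable pair $(v,L)$. Stage 2 returns a layering of a valid DAG, together with its sets $P_L$.*

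**Lemma 7.** *Stage 3 returns a valid DAG after at most $W(H)$ tests.*

**Lemma 8.** *For a valid $G$, we have $F_1=\{v\ne r:[w(v),v]\cap I=\emptyset\}$, and this set is closed. An edge is undirected in $M(G,I)$ exactly when its endpoints lie in one block of $F_1$.*

**Lemma 9.** *A moral orientation of $H$ has at most $N(H)^2$ closed sets. Search runs in polynomial time and makes at most $\min\{|V|-1,\,8\log N(H)\}$ queries.*

The proofs are in Appendices D and E.

**Analysis of the Algorithm.** We return to an arbitrary essential graph $E$. Let $d$ be the largest in-degree among the members of $[E]$.

**Theorem 2.** *LRS is complete and runs in time polynomial in $p$. It performs at most*
$$W(E)+\min\{2p,\ 16\log N(E)\}$$
*tests, each with at most $d$ regressors. Consequently, for every $E$, the optimal worst-case number of tests is $\Theta(W(E)+\log N(E))$, with absolute constants, for both deterministic and randomized algorithms.*

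*Proof.* Completeness follows from Lemmas 2 and 4–8. On a component $H$, Lemmas 7 and 9 bound the number of tests by $W(H)+\min\{2|V(H)|,16\log N(H)\}$. Layerings of the components combine into a layering of a member of $[E]$, so $\sum_HW(H)\le W(E)$. By Lemma 2, $N(E)=\prod_HN(H)$. Summing gives the bound.

The orientation $G_0$ is found by maximum cardinality search [20]. Peel examines polynomially many pairs, and Search is polynomial by Lemma 9.

In Stages 1 and 3, the regressors, including $P_C$, form a parent set in a member of $[E]$. In Stage 4, $\mathrm{Pa}(w(v))\subseteq\mathrm{Pa}(v)\setminus\{t(v)\}$, so there are no more regressors than parents of $v$. The last claim follows from Theorem 1. ∎

Thus LRS is within a factor of 17 of the best deterministic algorithm designed for the given $E$. For complete graphs the deterministic optimum is $\binom p2+O(p)$. For paths it is $\Theta(\log p)$, and for stars it is $\Theta(p)$. Unlike the baseline, LRS neither estimates $I$ nor tests residual variances.

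The bounds on the number and size of the regressions give a finite-sample guarantee.

**Corollary 1.** *Let $E$ be known and have an undirected edge, and let $q$ be the bound in Theorem 2. Suppose the noises are Gaussian and every covariance matrix has its spectrum in $[1/\kappa,\kappa]$. Suppose that for each $(y,S)\notin R$ with $|S|\le d$, some coefficient differs by at least $\delta\in(0,1]$ between two environments. Then*
$$n\ge d+64\kappa^2\delta^{-2}\ln(3mdq/\alpha)$$
*independent samples per environment suffice for LRS to be correct with probability at least $1-\alpha$.*

The proof is in Appendix F.

## 5 Learning Without the Essential Graph

Both algorithms of [8] first learn $E$, and that paper identifies this step as the bottleneck of LRE. By [5], it takes $2^{\Omega(\omega)}$ independence tests, even when the final output is fully directed. Interleaving the two kinds of test avoids this cost. We assume faithfulness, so an independence test reports whether a d-separation $a\perp b\mid T$ holds in $G^*$.

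The procedure grows an ordered list $A$, initially empty. To extend it, try $\ell=1,2,\dots$. At level $\ell$, reject $v\notin A$ if one of the following holds, where $S$ ranges over subsets of $V\setminus(A\cup\{v\})$ of size at most $\ell$.

1. $(y,A\cup\{v\})\notin R$ for some $y\notin A\cup\{v\}$.
2. There are $S$ and distinct $a,b\notin S\cup\{v\}$, with $a\notin A$, such that $a\perp b\mid T$ and $a\not\perp b\mid T\cup\{v\}$ for $T=(A\setminus\{b\})\cup S$.
3. There are $S$ and $b\in A$ such that $b\not\perp v\mid A\setminus\{b\}$ and $b\perp v\mid(A\setminus\{b\})\cup S$.

Join two surviving vertices unless some $A\cup S$ with $|S|\le\ell$ separates them. At the first level where this graph has no clique of size $\ell+1$, append any survivor to $A$.

Once $A$ contains every vertex, draw $b\to v$ when $b$ precedes $v$ and the two are dependent given the other predecessors of $v$. Run LRS on the essential graph of this DAG.

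Rules 2 and 3 and the clique stopping rule are adapted from [5, 17]. Rule 1 is the addition that lowers the exponent.

**Theorem 3.** *Let $s$ be the size of the largest undirected clique of $M(G^*,I)$. Without knowing $E$, $I$ or $s$, the procedure returns $M(G^*,I)$ using $O(p^{s+4})$ independence and invariance tests and $p^{s+O(1)}$ time. In particular, if $G^*$ is the only valid DAG, then $O(p^5)$ tests recover it.*

The proof is in Appendix G. We do not claim that this exponent is optimal.

## References

[1] S. Andersson, D. Madigan, M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*, 1997.

[2] A. Berry, J.-P. Bordat. Separability generalizes Dirac's theorem. *Discrete Appl. Math.*, 1998.

[3] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[4] D. Choo, K. Shiragur. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.

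[5] M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[6] J. Gamella, A. Taeb, C. Heinze-Deml, P. Bühlmann. Characterization and greedy learning of Gaussian structural causal models under unknown interventions. arXiv:2211.14897, 2022.

[7] A. Ghassami, N. Kiyavash, B. Huang, K. Zhang. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

[8] A. Ghassami, S. Salehkaleybar, N. Kiyavash, K. Zhang. Learning causal structures using regression invariance. *NIPS*, 2017.

[9] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.

[10] S. Lauritzen, A. P. Dawid, B. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

[11] N. Linial, M. Saks. Every poset has a central element. *J. Combin. Theory Ser. A* 40:195–210, 1985.

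[12] F. Montagna. On the identifiability of causal graphs with the invariance principle. *ICLR*, 2026.

[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.

[15] V. Porwal, P. Srivastava, G. Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. *AISTATS*, 2022.

[16] D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NIPS*, 2015.

[17] K. Shiragur, J. Zhang, C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

[18] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[19] C. Squires, Y. Wang, C. Uhler. Permutation-based causal structure learning with unknown intervention targets. *UAI*, 2020.

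[20] R. Tarjan, M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.*, 1984.

[21] J. Tian, J. Pearl. Causal discovery from changes. *UAI*, 2001.

[22] B. Varıcı, K. Shanmugam, P. Sattigeri, A. Tajer. Scalable intervention target estimation in linear models. *NeurIPS*, 2021.

[23] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

# Appendices

## A Standard Facts

**(F1)** Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures [23].

**(F2)** A graph has a moral orientation if and only if it is chordal. Any ordered clique can start a topological order of such an orientation, because maximum cardinality search may begin with that clique [20].

**(F3)** In a linear Gaussian SEM, a partial covariance vanishes for all parameter values if and only if the corresponding d-separation holds [18].

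**(F4)** A set $S$ d-separates $a$ and $b$ if and only if it separates them in the undirected graph on $\mathrm{An}(S\cup\{a,b\})$ that joins adjacent vertices and vertices with a common child in that set [10].

**(F5)** If $a\perp b\mid T$ and $a\perp b\mid T\cup\{v\}$, then $a\perp v\mid T$ or $b\perp v\mid T$ (weak transitivity [13]).

**(F6)** Every nonempty finite poset has an element that belongs to a fraction between $\eta$ and $1-\eta$ of its ideals, where $\eta=(3-\log5)/4>1/6$ [11].

## B Proofs of Lemmas 1, 2 and 4

**Proof of Lemma 1.** Let $a$ be column $k$ of $(\mathrm{Id}-B)^{-1}$. Then $\partial\Sigma/\partial\lambda_k=aa^\top$. Differentiating $\Sigma_{SS}\beta=\Sigma_{Sy}$ gives
$$\frac{\partial\beta}{\partial\lambda_k}=\Sigma_{SS}^{-1}a_S\,(a_y-a_S^\top\beta).$$
This vanishes identically if and only if $a_S$ or the scalar factor does. The entries of $a$ are sums of distinct monomials over directed paths from $k$. Hence $a_S\equiv0$ exactly when $k\notin\mathrm{An}(S)$.

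Consider a Gaussian SEM on $G^k$ with weight $c$ on $k^\circ\to k$. Its marginal on $V$ is an SEM on $G$, and every $(B,\lambda)$ arises in this way with $c\neq0$. Moreover,
$$\operatorname{Cov}(X_{k^\circ},X_y\mid X_S)=c\operatorname{Var}(X_{k^\circ})\,(a_y-a_S^\top\beta).$$
By (F3), the scalar factor vanishes identically exactly when $S$ d-separates $k^\circ$ from $y$. ∎

**Proof of Lemma 2.** Suppose $G$ agrees with $G^*$ on the edges at $I$. For $k\in I$, the DAGs $G^k$ and $(G^*)^k$ have the same skeleton and v-structures, hence the same d-separations. Also, $k\in\mathrm{An}(S)$ exactly when $k^\circ$ is marginally d-connected to a vertex of $S$. Lemma 1 gives $R(G,I)=R$.

Conversely, suppose $G$ reverses an edge $u\to v$ of $G^*$ with an endpoint in $I$. Let $S=\mathrm{Pa}_{G^*}(v)$. Then $(v,S)\in R$, since the coefficients are entries of $B$. In $G$, both endpoints belong to $\mathrm{An}(S)$, and the paths $v^\circ\to v$ and $u^\circ\to u\leftarrow v$ are open given $S$. Thus $(v,S)\notin R(G,I)$. ∎

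**Proof of Lemma 4.** Put $P=P_C$. Solving the equations of $C$ gives $X_C=\Gamma X_P+Z$. Here $\Gamma$ depends only on $B$, and $Z=(\mathrm{Id}-B_{CC})^{-1}\varepsilon_C$ follows the SEM on $G[C]$. No vertex of $C$ is an ancestor of $P$, so $Z$ is independent of $X_P$.

Let $\gamma$ be the coefficient vector of $Z_y$ on $Z_S$. The regression of $X_y$ on $(X_S,X_P)$ is then
$$\gamma^\top X_S+(\Gamma_y-\gamma^\top\Gamma_S)X_P.$$
Its coefficients depend on $\lambda_k$ exactly when $\gamma$ does. ∎

## C Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Let $U$ consist of the vertices with a directed path to $y$ that avoids $S$, including $y$ itself. We first show that
$$(y,S)\in R(G_\pi,V)\iff U\cap\mathrm{An}(S)=\emptyset.\tag{1}$$
If $k$ lies in the intersection, the directed path from $k^\circ$ to $y$ is open, and Lemma 1 applies. Suppose the intersection is empty. All parents of $U$ lie in $U\cup S$, so $X_y$ is a linear combination of $X_S$ and $\varepsilon_U$ with coefficients depending only on $B$. Since $\varepsilon_U$ is independent of $X_S$, the test passes.

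If $P_{L'}$ meets $L$, then the first vertex of $L$ is a proper ancestor of the first vertex of $L'$. So this relation between layers, which does not depend on $\pi$, is acyclic. Define
$$U_L=\{x\in L\setminus S:\ x=y,\text{ or }x\in P_{L'}\text{ for a layer }L'\text{ meeting }U\},$$
$$A_L=\{x\in L:\ x\in S,\text{ or }x\in P_{L'}\text{ for a layer }L'\text{ meeting }\mathrm{An}(S)\}.$$
Follow a directed path until it ends or first leaves $L$. This shows that $U\cap L$ consists of the vertices of $L\setminus S$ at or before some member of $U_L$. Likewise, $\mathrm{An}(S)\cap L$ consists of the vertices at or before some member of $A_L$. In particular, $L$ meets $U$ exactly when $U_L\ne\emptyset$, and it meets $\mathrm{An}(S)$ exactly when $A_L\ne\emptyset$. By backward induction over the layers, $U_L$ and $A_L$ do not depend on $\pi$.

Let $\mathcal L=\{L:U_L\ne\emptyset\}$. For $L\in\mathcal L$, the first vertex $f$ of $L\setminus S$ is the first vertex of $U\cap L$. Thus $U\cap\mathrm{An}(S)\cap L$ is empty exactly when all of $A_L$ precedes $f$. Since $S\cap L\subseteq A_L$, this means that $A_L=S\cap L$ and that this set is a prefix of $\pi_L$. The first condition does not depend on $\pi$. Now apply (1). ∎

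**Proof of Theorem 1.** A deterministic algorithm with $q$ tests has at most $2^q$ outputs, so completeness requires $q\ge\log N(E)$. For a randomized algorithm, choose one input for each output, draw one uniformly, and fix the best random coins. This gives $2^q\ge2N(E)/3$. If $N(E)\ge2$, then $q\ge1$ and $\log N(E)\le q+1\le2q$.

For the other bounds take $I=V$. By Lemma 2, $M(G_\pi,V)=G_\pi$, so the algorithm must identify $\pi$. In (a) and (b), use a layering that attains $W(E)$.

(a) An adversary keeps all $\pi$ consistent with its answers. It answers "fail" whenever the test fails for some remaining $\pi$. A "pass" therefore eliminates nothing. At termination exactly one $\pi$ remains.

For a layer $L$ and positions $i<j$, let $\pi'$ be obtained by swapping these positions in $\pi_L$. It was eliminated by a test $(y,S)$ that passes for $\pi'$ and fails for $\pi$. In the conjunction of Lemma 3, $L$ is then the only layer whose condition fails for $\pi$. Moreover, $S\cap L$ is a prefix of $\pi'_L$ but not of $\pi_L$. With $h=|S\cap L|$, this forces $i\le h<j$ and
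$$S\cap L=\bigl(\{\pi_L(1),\dots,\pi_L(h)\}\setminus\{\pi_L(i)\}\bigr)\cup\{\pi_L(j)\}.$$
Hence the test and $\pi$ determine $(L,i,j)$. The $W(E)$ swaps require distinct tests.

(b) Draw $\pi$ uniformly, and fix coins for which the success probability is at least $2/3$. Simulate each test by asking its prefix questions in a fixed order, stopping at the first negative answer. Skip trivial questions and reuse earlier answers. At the end, ask about all nontrivial prefixes of the output orders that have not yet been asked.

Let $n_L$ be the number of negative answers about $L$. On a successful run, $\sum_Ln_L\le q$, and a layer of size $k$ receives exactly $k-1$ positive answers.

Fix a layer $L$ of size $k\ge2$ and the orders of all other layers. On a successful run, the string of answers about $L$, up to its last positive answer, determines $\pi_L$: we can replay the run and read off every prefix. There are $\binom{h+k-1}{k-1}$ such strings with at most $h$ negative answers.

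Take $h=\lceil k(k-1)/20\rceil-1$. We claim that there are at most $k!/2$ strings. For $k\le5$ this holds because $h=0$. For $k\ge6$ we have $h+k/2\le k^2/8\le(k/e)^2$. The arithmetic–geometric mean inequality and $(k-1)!\ge(k/e)^{k-1}$ give
$$\binom{h+k-1}{k-1}\le\frac{(h+k/2)^{k-1}}{(k-1)!}\le(k-1)!\le\frac{k!}{2}.$$
So with probability at least $2/3-1/2$, the run succeeds and $n_L\ge h+1\ge\binom k2/10$. Therefore
$$q\ge\sum_L\mathbb E[n_L\mathbf 1_{\text{success}}]\ge W(E)/60.$$

(c) By (F2), some member of $[E]$ has a layering with one layer of size $\omega$ and all others singletons. By Lemma 3, each test is then constant or asks whether one subset of that layer is a prefix.

Let $1\le j<\omega$. For any two $j$-subsets that differ by one exchange, there are two orders whose prefixes differ only in these subsets. So one of the two must be asked. The exchange graph on the $j$-subsets is regular of positive degree, so at least half of its vertices are asked. Summing over $j$ gives $(2^\omega-2)/2$. ∎

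## D Structure of Moral Orientations

A component of $H-S$ is *full* if every vertex of $S$ has a neighbor in it.

**Lemma 10.** *Let $G$ be a moral orientation of a connected graph $H$.*

(a) *The edges $t(v)\to v$ form a rooted tree with the ancestor relation of $G$, and $\mathrm{Pa}(v)\subseteq\mathrm{Fa}(t(v))$. If $u\in\mathrm{Pa}(x)$, then $u\in\mathrm{Pa}(v)$ for all $v\in(u,x]$.*

(b) *The set $\mathrm{De}(v)$ is a full component of $H-\mathrm{Pa}(v)$.*

(c) *Let $S$ be a nonempty clique with last vertex $c$, and let $D$ be a full component of $H-S$. Either $D$ contains a parent of $c$, or $D=\mathrm{De}(v)$ for some $v$ with $\mathrm{Pa}(v)=S$. The first alternative holds for at most one $D$.*

(d) *Let $D$ be the component of $H-S$ containing $y$. Then $(y,S)\in R(G,I)$ if and only if no $k\in I\cap\mathrm{An}(S)$ has $\mathrm{Fa}(k)\cap D\ne\emptyset$.*

(e) *A set $F$ is closed if and only if, for each block $K$ with top $a$, every $v\in K$ satisfies $\mathrm{Pa}(a)\subseteq\mathrm{Pa}(v)$. In that case $\mathrm{Pa}(v)\setminus K=\mathrm{Pa}(a)$.*

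(f) *Let $G'$ be another moral orientation, and let $F(G,G')$ be the set of $v$ for which $\mathrm{De}_G(v)$ is not terminal in $G'$. This set is the union of the paths $(u,x]$ over the edges $u\to x$ of $G$ that $G'$ reverses. It is closed for $G$.*

*Proof.* (a) The parents of $v$ form a clique, so all of them except $t(v)$ are parents of $t(v)$. By induction, the ancestors of $v$ are $v,t(v),t(t(v)),\dots$, ending at a source. Adjacent vertices have the same source, so connectivity makes it unique. Iterating the inclusion gives the last claim.

(b) The set $\mathrm{De}(v)$ is connected. An outside neighbor $u$ is a parent of some $x\in\mathrm{De}(v)$. Then $v\in(u,x]$, so $u\in\mathrm{Pa}(v)$ by (a). The component is full because it contains $v$.

(c) Suppose $D$ contains no parent of $c$. Being full, it contains a child of $c$, so $D\subseteq\mathrm{De}(c)$ by (b). Since $S\subseteq\mathrm{An}(c)$, no edge points from $D$ to $S$. Thus $D$ is terminal. Its first vertex $v$ satisfies $\mathrm{Pa}(v)\subseteq S$ and $\mathrm{De}(v)\subseteq D$. By (b), connectivity gives $D=\mathrm{De}(v)$, and fullness gives $\mathrm{Pa}(v)=S$. Finally, the clique $\mathrm{Pa}(c)$ meets at most one component.

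(d) Let $k\in\mathrm{An}(S)$ and $A=\mathrm{An}(S\cup\{y\})$. The undirected graph in (F4) for $k^\circ$, $y$ and $S$ is $H[A]$, with $k^\circ$ joined to $\mathrm{Fa}(k)$. A shortest path in $D$ between two vertices of $A$ has no chord, and hence no collider. Each of its vertices is then an ancestor of an endpoint, so the path lies in $A$. Thus $k^\circ$ reaches $y$ while avoiding $S$ exactly when $\mathrm{Fa}(k)$ meets $D$. Apply Lemma 1.

(e) If $F$ is closed and $v\in K\setminus\{a\}$, then $w(v)\in K$. Iterating $w$ leads to $a$, so $\mathrm{Pa}(a)\subseteq\mathrm{Pa}(v)$. Conversely, this inclusion places $w(v)$ in $[a,v)$, so $(w(v),v]\subseteq F$. A parent of $v$ outside $K$ is a proper ancestor of $a$, and so belongs to $\mathrm{Pa}(a)$ by (a).

(f) All notation refers to $G$. The edges between $\mathrm{De}(v)$ and its complement are the edges $u\to x$ with $v\in(u,x]$. This proves the first claim, and shows that every reversed edge lies within a block.

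Suppose (e) fails for a block $K$ with top $a$. Then there are $z\in\mathrm{Pa}(a)$ and $v\in K\setminus\{a\}$ with $z\in\mathrm{Pa}(t(v))\setminus\mathrm{Pa}(v)$. Choose a reversed edge $u\to x$ with $v\in(u,x]$. Then $u\in[a,t(v)]$. By (a), $z$ is a parent of $u$ and is not adjacent to $x$. Since $z\notin K$, the edge $z\to u$ is not reversed. So $G'$ has the v-structure $z\to u\leftarrow x$, a contradiction. ∎

## E Proofs of Lemmas 5–9

All valid DAGs have the invariance set $R$, so a test may be evaluated in any of them.

**Proof of Lemma 5.** Choose a valid $G$ that agrees with $G_0$ on as many edges as possible. Fix $v$, and put $S=\mathrm{Pa}_0(v)$ and $D=\mathrm{De}_0(v)$. By Lemma 10(b), $D$ is the component of $H-S$ containing $v$.

Suppose $D$ is terminal in $G$. Any $k$ with $\mathrm{Fa}(k)\cap D\ne\emptyset$ lies in $D$, and so is not in $\mathrm{An}(S)$. By Lemma 10(d), $(v,S)\in R$.

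Conversely, suppose $(v,S)\in R$. Put $A=\mathrm{An}_G(S)$. Orient $H$ by the following order, and call the result $G'$:

- first $A\setminus D$, ordered as in $G$;
- then $A\cap D$, ordered as in $G_0$;
- then $V\setminus A$, ordered as in $G$.

Vertices outside $A$ keep their parents, because $A$ is ancestral. Vertices of $A\setminus D$ can only lose parents. A vertex $x\in A\cap D$ has parents $\mathrm{Pa}_0(x)\cap A$, because $D$ is terminal in $G_0$. All these sets are cliques, so $G'$ is moral.

An edge $x\to z$ of $G$ that is reversed in $G'$ has $x\in A\cap D$ and $z\in A$, and it acquires its direction in $G_0$. Both $\mathrm{Fa}(x)$ and $\mathrm{Fa}(z)$ contain $x\in D$, so Lemma 10(d) gives $x,z\notin I$. Thus $G'$ is valid by Lemma 2, and the choice of $G$ forces $G'=G$. Any edge from $D$ to $S$ would have been reversed, so $D$ is terminal in $G$.

We have shown that $F_0=F(G_0,G)$. This set is closed by Lemma 10(f). ∎

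**Proof of Lemma 6.** Take $G$ from Lemma 5, and let $K$ be a block of $F_0$ with top $a$. By Lemma 10(f), $G$ and $G_0$ agree between blocks. By Lemma 10(e), the parents in $G$ outside $K$ of every vertex of $K$ are therefore $\mathrm{Pa}_0(a)$. It suffices to show that Peel produces a layering of $G[K]$.

Restrict $H$, $G$ and $G_0$ to $K$ for the rest of the proof. Since $K$ is a subtree of the tree of $G_0$, the graph $H$ remains connected and each set $\mathrm{De}_0(v)$ is intersected with $K$. A reversed edge witnessing $v\in F_0$ lies in the block of $v$. Hence
$$\mathrm{De}_0(v)\text{ is not terminal in }G\text{ for any }v\ne a.\tag{2}$$
We show by induction that $A$ remains nonempty and ancestral in $G$.

*Every choice is correct.* Let $v$, $S$ and $L$ be chosen by Peel. The clique $S$ is nonempty; let $c$ be its last vertex in $G$. By (2) and Lemma 10(b,c), $\mathrm{De}_0(v)$ contains a parent $z$ of $c$. The set $L$ avoids $\mathrm{De}_0(v)\cup S$, so none of its vertices is adjacent to $z$. As $G$ is moral, $c$ is a parent of every vertex of $L$. By acyclicity, so is every vertex of $S$.

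The neighbors of $L$ in $A\setminus L$ are exactly $S$, and $A$ is ancestral. So $L$ is a layer with outside parents $S$, and $A\setminus L$ is ancestral and contains $S$. The final ancestral clique is a layer with no outside parents.

*A choice exists.* Suppose $A$ is not a clique. It is a subtree of the tree of $G$ and contains the root. Call $x\in A$ *tight* if $(\mathrm{De}(x)\cap A)\cup\mathrm{Pa}(x)$ is a clique. The leaves of the subtree are tight, and its root is not. Let $u$ be a deepest vertex that is not tight. Its tree children in $A$ are all tight.

If one such child $x$ has $\mathrm{Pa}(x)\ne\mathrm{Fa}(u)$, choose $z\in\mathrm{Fa}(u)\setminus\mathrm{Pa}(x)$. Otherwise all of them have parent set $\mathrm{Fa}(u)$. There are then at least two, since a single one would make $u$ tight; call two of them $x$ and $z$.

In both cases, put $S=\mathrm{Pa}(x)$. The vertex $z$ lies outside $S\cup\mathrm{De}(x)$ and is adjacent to all of $S$. So $\mathrm{De}(x)$ and the component of $z$ are distinct full components of $H-S$. By Lemma 10(c) applied to $G_0$, one of them equals $\mathrm{De}_0(v)$ for some $v$ with $\mathrm{Pa}_0(v)=S$. Here $v\ne a$, since $S\neq\emptyset$. By (2), that component is not $\mathrm{De}(x)$. Thus $v$ and $L=\mathrm{De}(x)\cap A$ meet the requirements of Peel. ∎

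**Proof of Lemma 7.** We maintain that some valid DAG has the computed layering and all parent sets assigned so far. In this DAG, the remaining set $L'$ is a prefix of its layer. The last vertex of $L'$ passes its test, because its regressors are its parents. This justifies accepting a sole remaining candidate.

Suppose $y$ passes with regressors $S$ but is not last in $L'$. Every later $x\in L'$ belongs to $S$ and has $y$ as a parent. So $x,y\in\mathrm{An}(S)$, and both $\mathrm{Fa}(x)$ and $\mathrm{Fa}(y)$ contain $y$. Lemma 10(d) gives $x,y\notin I$. Moving $y$ to the end of $L'$ reverses only these edges $y\to x$. It preserves the layering and, by Lemma 2, validity.

Each round uses at most $|L'|-1$ tests. The total is at most $\sum_L\binom{|L|}2\le W(H)$. ∎

**Proof of Lemma 8.** Put $w=w(v)$ and $S=\mathrm{Pa}(w)\cup\{v\}$, so that $\mathrm{An}(S)=[r,v]$. The component $D$ of $H-S$ containing $w$ satisfies $[w,v)\subseteq D\subseteq\mathrm{De}(w)$. For $k\in[r,v]$, the set $\mathrm{Fa}(k)$ therefore meets $D$ exactly when $k\in[w,v]$. Lemma 10(d) gives the formula for $F_1$.

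If $x\in(w,v]$, then $\mathrm{Pa}(w)\subseteq\mathrm{Pa}(x)$ by Lemma 10(a). So $[w(x),x]\subseteq[w,v]$, and $F_1$ is closed.

*Edges within blocks can be reversed.* Let $K$ be a block with top $a$ and at least two vertices. Each of its vertices is $v$ or $t(v)$ for some $v\in F_1$, so $K\cap I=\emptyset$. Replace $G[K]$ by any moral orientation of $H[K]$.

By Lemma 10(e), a directed path can enter $K$ only from $\mathrm{Pa}(a)$. Since $K\subseteq\mathrm{De}(a)$, no directed path leaves $K$ and returns, so the result is acyclic. It is moral, because $\mathrm{Pa}(a)$ is a clique adjacent to all of $K$. It is valid by Lemma 2. By (F2), each edge of $H[K]$ can be oriented either way.

*No other edge can be reversed.* Let a valid $G'$ reverse $u\to x$. We claim that $[u,x]\cap I=\emptyset$. The endpoints are covered by Lemma 2. If an interior vertex $k$ were in $I$, it would have the same parents in $G$ and $G'$. By Lemma 10(b), it would also have the same descendants. Since $u\in\mathrm{Pa}(k)$ and $x\in\mathrm{De}(k)$, the edge $x\to u$ would close a cycle in $G'$.

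By Lemma 10(f), every block of $F(G,G')$ with at least two vertices is a union of such paths, so it avoids $I$. As $F(G,G')$ is closed, the block of any member $v$ contains $[w(v),v]$. Hence $F(G,G')\subseteq F_1$, and every reversed edge lies within a block of $F_1$. ∎

**Proof of Lemma 9.** Let $F$ be closed for $G$. Contracting its blocks in the tree gives a rooted tree. For $j\in\{0,1\}$, let $V_j$ be the union of the blocks whose depth has parity $j$, and put $I_j=V\setminus V_j$. We claim that
$$\{v\ne r:[w(v),v]\cap I_j=\emptyset\}=F\cap V_j.$$
If $v\in F\cap V_j$, then $[w(v),v]$ lies in the block of $v$, and so avoids $I_j$. Conversely, if that path avoids $I_j$, then $v$ and $t(v)$ lie in blocks of the same parity. They are therefore in the same block, and $v\in F\cap V_j$.

By Lemma 8, applied to the input $(G,I_j)$, the graph $M(G,I_j)$ determines $F\cap V_j$: it is the set of $v$ whose edge to $t(v)$ is undirected. So $F\mapsto(M(G,I_0),M(G,I_1))$ is injective. There are at most $N(H)^2$ closed sets.

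The closed sets are the ideals of the partial order generated by $x\le v$ for $x\in(w(v),v]$. After some queries, delete all elements at or below a positive answer and all elements at or above a negative answer. The remaining candidates correspond bijectively to the ideals of the remaining poset. By (F6), each query of Search leaves at most $5/6$ of the candidates. The number of queries is thus at most
$$\log_{6/5}N(H)^2\le8\log N(H).$$
It is also at most $|V|-1$, since no vertex is queried twice.

It remains to count the candidates efficiently. Let $i_x=0$ if $x$ is required to be outside $F$, and $o_x=0$ if it is required to be inside. Otherwise these numbers are 1. Let $c(v,a)$ count the allowed choices at the proper descendants of $v$, given that the block of $v$ has top $a$. By Lemma 10(e),
$$c(v,a)=\prod_{x:\,t(x)=v}\Bigl(o_x\,c(x,x)+i_x\,\mathbf 1[\mathrm{Pa}(a)\subseteq\mathrm{Pa}(x)]\,c(x,a)\Bigr).$$
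The required count is $c(r,r)$. There are $O(|V|^2)$ values, each of $O(|V|)$ bits. Repeating the computation with one more vertex required to be inside $F$ finds the most balanced query in polynomial time. ∎

## F Proof of Corollary 1

Let a test pass if, for each coefficient, the least squares estimates from any two environments differ by less than $\delta/2$. The answer is correct whenever all estimation errors are below $\delta/4$.

For a fixed regression and $j\in S$, the error in coefficient $j$ has the law of $\rho Z/\sqrt Q$. Here $Z$ is standard normal, $Q\sim\chi^2_\nu$ is independent of $Z$, $\nu=n-|S|+1$, and
$$\rho^2=\frac{\operatorname{Var}(X_y\mid X_S)}{\operatorname{Var}(X_j\mid X_{S\setminus\{j\}})}\le\kappa^2.$$
Since $\Pr(Q\le\nu/2)\le e^{-\nu/16}$, the error reaches $\delta/4$ in absolute value with probability at most
$$e^{-\nu/16}+2e^{-\nu\delta^2/(64\kappa^2)}\le3e^{-\nu\delta^2/(64\kappa^2)}\le\frac{\alpha}{mdq}.$$
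Break ties in LRS deterministically. Its run with exact answers then uses a fixed list of at most $q$ tests. By a union bound, all of them are answered correctly with probability at least $1-\alpha$. On that event, the run on the data coincides with the exact run. ∎

## G Proof of Theorem 3

We maintain that some valid DAG $G$ has a topological order starting with $A$. Fix such a DAG and order. Call $c\notin A$ *defective* if it has a parent $a\notin A$ for which one of the following holds:

(i) $a\in I$ or $c\in I$;

(ii) another parent $b$ of $c$ is not adjacent to $a$;

(iii) some $b\in\mathrm{Pa}(a)\cap A$ is not adjacent to $c$.

Let $Z$ be the set of vertices outside $A$ with no defective ancestor. It contains the first vertex after $A$, and $A\cup Z$ is ancestral.

*Every vertex of $Z$ can be appended.* The DAG $G[Z]$ is moral, and none of its edges has an endpoint in $I$. Since (ii) and (iii) fail on $Z$, adjacent vertices of $Z$ have the same parents in $A$. Replacing $G[Z]$ by any moral orientation therefore preserves acyclicity, the v-structures and the edges at $I$. The result is valid by (F1) and Lemma 2. By (F2), any vertex of $Z$ can come first. It also follows that all edges within $Z$ are undirected in $M(G^*,I)$, so cliques in $Z$ have at most $s$ vertices.

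*No vertex of $Z$ is rejected.* For $v\in Z$, work in a valid DAG whose order starts with $A$ and then $v$. The set $A\cup\{v\}$ is ancestral, so each later variable is a fixed linear function of $X_{A\cup\{v\}}$ plus independent noise. Thus Rule 1 does not apply.

For Rule 2, a path that becomes open when $v$ is added to $T$ has a collider in $\mathrm{An}(v)\setminus T\subseteq\{v,b\}$. That collider is $v$, since $b$ is an endpoint. Its two neighbors on the path lie in $A$. One of them differs from $b$, and is then a non-collider in $T$ that blocks the path. So Rule 2 does not apply.

For Rule 3, $b\not\perp v\mid A\setminus\{b\}$ implies that $b$ is a parent of $v$. Then no set separates them.

*If all cliques in $Z$ have at most $\ell$ vertices, every $v\notin A\cup Z$ is rejected.* Let $c$ be the earliest defective ancestor of $v$. Its parents outside $A$ lie in $Z$. A directed path from $c$ to $v$ avoids $A$ and all proper ancestors of $c$.

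In case (i), both $a$ and $c$ belong to $\mathrm{An}(v)$. The paths $a^\circ\to a$ and $c^\circ\to c\leftarrow a$ are open given $A\cup\{v\}$. By Lemma 1, Rule 1 applies with $y=a$.

In case (ii), we may assume that $b$ precedes $a$, exchanging their names if necessary. The set $S=\mathrm{Pa}(a)\setminus A$ is a clique in $Z$. The set $T=(A\setminus\{b\})\cup S$ consists of predecessors of $a$ and contains its parents, so $a\perp b\mid T$. Adding $v$ opens $a\to c\leftarrow b$, and Rule 2 applies.

In the remaining case, (iii) holds and (ii) fails for every parent of $c$ outside $A$. So $S=\mathrm{Pa}(c)\setminus A$ is a clique in $Z$. With $T=(A\setminus\{b\})\cup S$, we have $c\perp b\mid T$. The directed path from $b$ through $a$ and $c$ to $v$ gives $b\not\perp v\mid A\setminus\{b\}$. If $b\perp v\mid T$, Rule 3 applies. Otherwise $v\ne c$, and $v$ is d-connected to both $b$ and $c$ given $T$. By (F5), $c\not\perp b\mid T\cup\{v\}$, so Rule 2 applies.

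*Stopping.* All vertices of $Z$ survive, and adjacent ones are joined. When the stopping rule holds, cliques in $Z$ therefore have at most $\ell$ vertices, and the survivors are exactly $Z$. So appending a survivor preserves the invariant.

At level $s$ the survivors are again exactly $Z$. Two nonadjacent survivors are separated by $A$ together with the parents of the later one, and those parents outside $A$ form a clique in $Z$. The joined graph is thus the skeleton of $G[Z]$, and the procedure stops by level $s$.

*Output and cost.* Level $\ell$ uses $O(p^{\ell+3})$ tests and $p^{\ell+O(1)}$ time. Summing over $\ell\le s$ and over the $p$ extensions gives the stated bounds. The final list is a topological order of a valid DAG, and the $O(p^2)$ tests on predecessors recover that DAG. Its essential graph is $E$ and can be computed in polynomial time [3]. By Theorem 2, LRS then returns $M(G^*,I)$ with $O(p^2)$ further tests. ∎
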